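\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\BP}{\mathbb{P}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bc}{\boldsymbol{c}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\proof{\noindent{\it Proof.\ }}
\def\endpf{\hfill $\Box$ \vskip0.5cm}

\begin{document}

\title{Random Permutations and a Zero-One Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\noindent
Gnedin and Stark proved that in the Chinese Restaurant Process with parameter $\theta>0$, for every integer $c\geq0$, the fraction of the first $n$ permutations having exactly $c$ fixed points has lower limit $0$ and upper limit $1$ almost surely. We give a simpler proof. No point stays fixed forever, so the upper limit is a constant by Kolmogorov's zero-one law, and one crude bound on a deterministic time interval identifies the constant. Stopping times and recurrence are not needed. The argument extends to the joint counts of cycles up to any fixed size.
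\end{abstract}

\section{Introduction}

The number of fixed points of a large uniform random permutation is approximately Poisson, by the classical solution of the rencontre problem. When the permutation is grown one element at a time, this number becomes a stochastic process. Do the Poisson probabilities also give the fractions of time that a single path spends in the various states?

For the Chinese Restaurant Process (CRP) with parameter $\theta>0$, Gnedin and Stark (\cite{GS}, Theorem 1) showed that they do not: almost surely, each of these fractions has lower limit $0$ and upper limit $1$. Their proof, the only one known to us, follows the successive sojourns in a given state. It finds the asymptotic probability of a long sojourn, transfers this to the random starting times by the strong Markov property, and concludes with L\'evy's conditional Borel--Cantelli lemma. It also presupposes that there are infinitely many sojourns, which can be justified by the recurrence of the embedded random walk (\cite{GS}, Section 4).

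We will show that the sojourns need not be followed at all. The CRP is driven by independent choices, and the upper limit does not depend on any finite number of them. It is therefore enough to bound from below the probability that the process sits in the given state throughout one deterministic interval, and this takes a single line. No random times, conditional Borel--Cantelli lemma or asymptotic expansions appear, and recurrence becomes a consequence of the proof. With the classical multivariate Poisson limit, the same argument covers the vector of small cycle counts and the failure of convergence in probability. Both are mentioned in \cite{GS} without a written proof.

Two ideas are taken from \cite{GS}: to use a sojourn lasting from time $n$ to a large multiple of $n$, and to deduce the lower limit from the upper limit for another state. Tail triviality has been used for a related purpose by Dietz and Sethuraman (\cite{DS}, Remark 1.3). Extending a two-state example of Gantert \cite{Gantert}, they combine it with a nondegenerate limit law to exclude convergence in probability of the time averages of finite Markov chains with transition matrices $I+G/n$.

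\section{Background}

Fix $\theta>0$, and write $[n]=\{1,\ldots,n\}$ and $(\theta)_n=\theta(\theta+1)\cdots(\theta+n-1)$. Let $U_1,U_2,\ldots$ be independent, with
$$
\BP[U_n=0]=\frac{\theta}{\theta+n-1},\qquad
\BP[U_n=i]=\frac{1}{\theta+n-1},\quad 1\leq i<n.
$$
The CRP \cite{Pitman} is the sequence of permutations $\Pi^{(n)}$ of $[n]$ in which element $n$ opens a new cycle if $U_n=0$, and is otherwise placed directly after $U_n$ in the cycle of that element. This description by independent choices is standard; see for instance \cite{GI,LN}. It shows that, for $i\leq n$,
\begin{equation}\label{fixed}
i \mbox{ is fixed by } \Pi^{(n)}
\quad\Longleftrightarrow\quad
U_i=0 \ \mbox{ and }\ i\notin\{U_{i+1},\ldots,U_n\}.
\end{equation}

Let $C_i^{(n)}$ count the cycles of size $i$ in $\Pi^{(n)}$. The only fact we need about the distribution of the singleton count is the solution of the rencontre problem,
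\begin{equation}\label{poisson}
\lim_{n\to\infty}\BP[C_1^{(n)}=c]=\pi_c:=\frac{e^{-\theta}\theta^c}{c!}>0,\qquad c=0,1,\ldots
\end{equation}

For completeness we recall the usual derivation. All points of an $r$-element set $A\subset[n]$ are fixed exactly when the elements of $A$ choose $0$ and the others avoid $A$. The $s$th smallest element outside $A$ then has admissible choices of total weight $\theta+s-1$, so the probability is $\theta^r(\theta)_{n-r}/(\theta)_n$. The inclusion-exclusion formula (\cite{Feller}, Section IV.3) gives
$$
\BP[C_1^{(n)}=c]=\sum_{r=c}^n\frac{(-1)^{r-c}}{c!\,(r-c)!}\prod_{j=n-r+1}^n\frac{\theta j}{\theta+j-1}.
$$
The product is at most $\max(1,\theta)^r$ and tends to $\theta^r$ for fixed $r$, so (\ref{poisson}) follows by dominated convergence.

\section{Time averages of the singleton count}

Let $T_n(c):=\#\{j\in[n]: C_1^{(j)}=c\}$. The following is Theorem 1 of \cite{GS}.

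\begin{theorem}\label{main}
For every $\theta>0$ and every integer $c\geq0$, almost surely
$$
\liminf_{n\to\infty}\frac{T_n(c)}{n}=0
\qquad\mbox{and}\qquad
\limsup_{n\to\infty}\frac{T_n(c)}{n}=1.
$$
\end{theorem}

\proof
Let $L$ be the upper limit. Since $\sum_n\BP[U_n=i]=\infty$ and the choices are independent, almost surely every element $i$ is chosen at some time, after which it is never fixed. Hence, for any $m$, leaving the elements $1,\ldots,m$ out of the count of fixed points changes $C_1^{(n)}$ for only finitely many $n$, and does not change $L$. By (\ref{fixed}), the reduced counts depend only on $U_{m+1},U_{m+2},\ldots$ Thus for every $m$ the variable $L$ is almost surely equal to a function of $U_{m+1},U_{m+2},\ldots$ By Kolmogorov's zero-one law, $L$ is almost surely constant.

Fix an integer $\gamma\geq2$, and let $E_n$ be the event that $C_1^{(j)}=c$ for all $n\leq j\leq\gamma n$. If $\Pi^{(j)}$ has $c$ fixed points, their number changes at the next step exactly when $U_{j+1}$ is $0$ or one of these points. So, for $n>\theta+c$,
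\begin{equation}\label{stay}
\BP[E_n]=\BP[C_1^{(n)}=c]\prod_{j=n}^{\gamma n-1}\left(1-\frac{\theta+c}{\theta+j}\right)
\geq\BP[C_1^{(n)}=c]\left(1-\frac{\theta+c}{n}\right)^{\gamma n}.
\end{equation}
By (\ref{poisson}), the right-hand side tends to $\pi_c\,e^{-\gamma(\theta+c)}>0$, whence
$$\BP[E_n \mbox{ i.o.}]\geq\limsup_{n\to\infty}\BP[E_n]>0.$$
On $E_n$ we have $T_{\gamma n}(c)/(\gamma n)\geq1-1/\gamma$. The constant $L$ is therefore at least $1-1/\gamma$ for every $\gamma$, that is, $L=1$.

Finally, $T_n(c)\leq n-T_n(c+1)$, so the upper limit $1$ for the state $c+1$ gives the lower limit $0$ for the state $c$.
\endpf

\section{Time averages of the small cycle counts}

For fixed $k\geq1$ and $\bc=(c_1,\ldots,c_k)\in\BZ_+^k$, where $\BZ_+=\{0,1,\ldots\}$, put
$$
\bC_k^{(n)}:=(C_1^{(n)},\ldots,C_k^{(n)}),\qquad
T_n(\bc):=\#\{j\in[n]:\bC_k^{(j)}=\bc\}.
$$
The law of $\Pi^{(n)}$ is the Ewens distribution with parameter $\theta$, for which the multivariate form of (\ref{poisson}) is well known (see Arratia, Barbour and Tavar\'e \cite{ABT}):
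\begin{equation}\label{multi}
\lim_{n\to\infty}\BP[\bC_k^{(n)}=\bc]=\pi_{\bc}:=\prod_{i=1}^k e^{-\theta/i}\,\frac{(\theta/i)^{c_i}}{c_i!}\in(0,1).
\end{equation}
This is the only additional input needed for the extension.

\begin{theorem}\label{vector}
For every $\theta>0$, $k\geq1$ and $\bc\in\BZ_+^k$, the sequence $T_n(\bc)/n$ has lower limit $0$ and upper limit $1$ almost surely.
\end{theorem}

\proof
By the second Borel--Cantelli lemma, almost surely every element is chosen infinitely often, so every cycle eventually exceeds size $k$. Hence leaving out the cycles whose least element is at most $m$ changes $\bC_k^{(n)}$ for only finitely many $n$. The other cycles are determined by $U_{m+1},U_{m+2},\ldots$: each consists of some $i>m$ with $U_i=0$, the elements which chose $i$, the elements which chose those, and so on. As before, the upper limit is almost surely constant.

In state $\bc$, exactly $c:=\sum_{i=1}^k ic_i$ elements lie in cycles of size at most $k$, and the state changes precisely when the next choice is $0$ or one of these elements. So (\ref{stay}) holds for the events
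$$E_n=\{\bC_k^{(j)}=\bc \mbox{ for all } n\leq j\leq\gamma n\},$$
with $\BP[\bC_k^{(n)}=\bc]$ in place of $\BP[C_1^{(n)}=c]$. By (\ref{multi}), for every integer $\gamma\geq2$,
\begin{equation}\label{positive}
\liminf_{n\to\infty}\BP\left[\frac{T_{\gamma n}(\bc)}{\gamma n}\geq1-\frac1\gamma\right]\geq\pi_{\bc}\,e^{-\gamma(\theta+c)}>0.
\end{equation}
With positive probability infinitely many of these events occur, so the constant is at least $1-1/\gamma$, and hence equals $1$. Applying this to any other state gives the lower limit $0$ for $\bc$.
\endpf

The reasoning of \cite{DS}, Remark 1.3, now excludes a weak law of large numbers as well, without a variance calculation.

\begin{corollary}
For every $\theta>0$, $k\geq1$ and $\bc\in\BZ_+^k$, the sequence $T_n(\bc)/n$ does not converge in probability to any random variable.
\end{corollary}

\proof
A limit in probability is an almost sure limit along a deterministic subsequence, so it would be constant by the zero-one argument in the proof of Theorem \ref{vector}. By (\ref{multi}) the expectations of the bounded variables $T_n(\bc)/n$ tend to $\pi_{\bc}$, so the constant would be $\pi_{\bc}$. This contradicts (\ref{positive}) once $1-1/\gamma>\pi_{\bc}$.
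\endpf

\end{document}
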